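# Relearning a Graph after Node Perturbation: One Node Takes Polylogarithmically Many Signals, Two Can Take Linearly Many

Claude

*Autonomous unpublished manuscript*

## Abstract

In node-based multiview graph learning, two graphs on $n$ nodes differ only in the edges at a few perturbed nodes. We ask how many smooth signals this assumption saves. The first graph is known, the signals are Gaussian with the second Laplacian as precision matrix, and the goal is to recover every quadratic form of that Laplacian within a factor $e^{\pm\epsilon}$. Without the first graph, this takes order $n/\epsilon^2$ signals. We prove that $\epsilon^{-4}\,\mathrm{polylog}(n/\epsilon)$ signals suffice when one node is perturbed. The result holds for all connected graphs with polynomially bounded weight ratios. The node may be unknown and all of its edges may change. The exponent 4 is optimal for $\epsilon\ge n^{-1/2}$, and maximum likelihood needs order $n$ signals on the same problem. When two nodes are perturbed, order $n/\epsilon^2$ signals are necessary in the worst case, even if both nodes are revealed. The estimator simulates signals from better conditioned graphs by thinning a Poisson process of loops, and tracks these graphs with test vectors built from square roots of Green's functions.

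## 1 Introduction

A graph is often not observed and has to be inferred from signals on its nodes. When data come from two related conditions, one hopes that a well-measured first view reduces the number of signals needed from the second.

The perturbed node model expresses such a relation: the views agree except on edges that touch $r$ nodes. Mohan et al. (2014) introduced it for Gaussian graphical models (GGMs). *Node-Based Multiple Graph Learning with Theoretical Guarantees* (Anonymous, n.d.) carries it over to graph Laplacians and smooth signals. The error bound there has a term of order $n/\sqrt d$ for $d$ signals and a term that does not vanish with $d$. It does not involve the number of perturbed nodes, so it leaves open what the model gains.

We measure accuracy by spectral approximation, which preserves every cut, eigenvalue and effective resistance, as well as the total variation of every signal. For general GGMs, the perturbed node model then gains nothing in the worst case, even for $r=1$. For Laplacians the answer is different, and it changes abruptly between $r=1$ and $r=2$.

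The contributions are:

- **One node.** Polylogarithmically many signals suffice, with no assumption of sparsity, incoherence or expansion. We determine the sample complexity at every accuracy up to logarithmic factors.
- **Two or more nodes.** The worst-case sample complexity is of order $n/\epsilon^2$, as it is without the first view.
- **Maximum likelihood.** Even for one known perturbed node, the likelihood maximizer needs order $n$ signals.

## 2 Background

### 2.1 Related work

For a single graph, guarantees with fewer signals than nodes are mainly of two kinds. The first kind assumes sparsity (Kelner et al., 2020; Ying et al., 2021). The second uses only sign constraints and bounds the symmetrized Stein loss by order $\sqrt{\log n/d}$ (Soloff et al., 2020; Pavez, 2022). That loss is an average over generalized eigenvalues, so the bound controls all of them only when $d\gtrsim n^2\log n$. Soloff et al. also show that sign constraints bias the extreme eigenvalues of the likelihood maximizer, and Proposition 5.3 has a similar mechanism. Spectral approximation (Spielman & Teng, 2011) has recently been used to sparsify Laplacian-constrained models (Echave-Sustaeta Rodríguez et al., 2026).

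Transfer learning for precision matrices assumes a sparse discrepancy between source and target (Li et al., 2023; Zhao et al., 2024). One perturbed node can change order $n$ entries, including the whole diagonal. The best earlier guarantee we know for our problem is therefore $O(n/\epsilon^2)$, from the sample covariance (Vershynin, 2012).

Several of our tools come from elsewhere. The squares of a Gaussian vector with an M-matrix as precision are infinitely divisible (Bapat, 1989) and form the occupation field of a Poisson process of loops (Le Jan, 2011). Lupu et al. (2019) describe the loops given the field. Square roots of Green's functions and the ground state transform are used for Hardy inequalities (Keller et al., 2018). Lemma B.1 is in the spirit of the form bounds of Maz'ya & Verbitsky (2002). Following $K+tI$ as $t$ decreases is a device from sparsification (Li et al., 2013; Kapralov et al., 2014). Our last step is a minimum distance selection (Devroye & Lugosi, 2001).

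### 2.2 Notations

Products, quotients, square roots, absolute values and inequalities of vectors are entrywise. The letters $c,C$ denote positive absolute constants, and $n\ge3$. For positive semidefinite matrices with the same kernel, let
$$\operatorname{dist}(A,B)=\max_{f\notin\ker A}\left|\log\frac{f^\top Af}{f^\top Bf}\right|.$$
This is a metric, invariant under congruence and pseudoinversion.

For $\kappa\ge n^2$, let $\mathbb L_\kappa$ be the set of Laplacians on $n$ nodes with edge weights in $[0,1]$ and second eigenvalue at least $1/\kappa$. It contains all connected unweighted graphs. A connected graph with nonzero weights in $[1/W,1]$ belongs to $\mathbb L_{Wn^2}$.

## 3 Smooth Signals on a Single Graph

We use the Gaussian model of smoothness $x\sim\mathcal N(0,L^\dagger)$ (Dong et al., 2016). Its density on $\mathbf 1^\perp$ is proportional to $\exp(-x^\top Lx/2)$.

Fix a node $s$ and ground the signal there by setting $y=(x_j-x_s)_{j\ne s}$. Let $L_0$ be the Laplacian of the graph with $s$ removed, and let $w$ be the vector of edge weights at $s$. For $a\ge0$ write
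$$K_a=L_0+\operatorname{diag}(a),\qquad G_a=K_a^{-1}\quad\text{when }K_a\succ0.$$
We call $a$ a potential. Then $y\sim\mathcal N(0,G_w)$, and grounding preserves $\operatorname{dist}$. The matrix $K_a$ is an M-matrix with $K_a\mathbf 1=a$, so
$$G_a\ge0\ \text{entrywise},\qquad G_aa=\mathbf 1.\tag{3.1}$$
A vector $f$ with $f_s=0$ and mean $\bar f$ satisfies $\sum_j(f_j-\bar f)^2\ge\|f\|_2^2/n$. Hence $L\in\mathbb L_\kappa$ implies $K_w\succeq I/(n\kappa)$.

## 4 Problem Formulation: Relearning a Perturbed View

Two Laplacians *differ at* a node set $S$ if their weights agree on all pairs disjoint from $S$. Given $L^{(1)}$ and $d$ signals from $L^{(2)}$, we seek $\widehat L$ with $\operatorname{dist}(\widehat L,L^{(2)})\le\epsilon$.

If $S=\{s\}$, grounding at $s$ leaves $L_0$ known and only the potential $w$ unknown. Its individual entries can be far too small to estimate. We therefore compare a guess $a$ with a potential $b$ through
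$$h=G_ba,\qquad \operatorname{err}(a,b)=\|h-\mathbf 1\|_\infty .$$

The estimator rests on three facts.

1. A small $\operatorname{err}(a,b)$ implies $\operatorname{dist}(K_a,K_b)\le3\sqrt{\operatorname{err}(a,b)}$.
2. Under $\mathcal N(0,G_b)$, the variance along the known vector $K_a\sqrt{G_ae_i}$ determines $h_i$ up to an error quadratic in $\operatorname{err}(a,b)$. So fewer than $n$ scalar variances suffice to improve a good guess.
3. A signal with potential $w$ can be converted into an exact signal with potential $w+t\mathbf 1$, without knowing $w$.

For large $t$, the vector $t\mathbf 1$ is a good guess for $w+t\mathbf 1$. Algorithm 1 lowers $t$ slowly and keeps the guess accurate. Its update steps are in Appendix A. Each call of Refine reads a fresh batch of signals, and the same sequence of batches serves every $s$.

---

**Algorithm 1** Relearning after one perturbed node

**Input:** $L^{(1)}$, signals, $\kappa,\epsilon,\delta$. Set $\ell=\log(\kappa/\epsilon)$ and $\rho_0=10^{-6}/\ell$.

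1. For each node $s$, carry out lines 2–5.
2. Form $L_0$ from $L^{(1)}$ and ground the signals at $s$. Set $t=n/\rho_0$, $a=t\mathbf 1$, $\rho=\rho_0$.
3. While $t>\epsilon/(20n\kappa)$: set $a\leftarrow\mathrm{Refine}(a,t,\rho_0)$, then $t\leftarrow t/(1+\rho_0/4)$.
4. While $\rho>(\epsilon/20)^2$: set $a\leftarrow\mathrm{Refine}(a,t,\rho)$, then $\rho\leftarrow\rho/2$.
5. Let $\widehat L_s$ be the Laplacian of the first view with the weights at $s$ replaced by $a$.
6. Choose $\hat s$ by (A.4) and output $\widehat L=\widehat L_{\hat s}$.

---

## 5 Theoretical Analysis

The results use the following assumptions.

- **(A1)** Both Laplacians lie in $\mathbb L_\kappa$, and $L^{(1)}$ and $\kappa$ are known.
- **(A2)** They differ at an unknown set of at most $r$ nodes.
- **(A3)** We observe $d$ independent signals from $\mathcal N(0,(L^{(2)})^\dagger)$.

**Theorem 5.1.** *Assume (A1)–(A3) with $r=1$. Let $\epsilon,\delta\in(0,1/2]$ and $\ell=\log(\kappa/\epsilon)$. Algorithm 1 uses at most*
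$$C\left(\frac{\ell^2}{\epsilon^4}+\ell^6\right)\log\frac{n\ell}{\delta}\tag{5.1}$$
*signals. With probability at least $1-\delta$, it returns a Laplacian with $\operatorname{dist}(\widehat L,L^{(2)})\le\epsilon$.*

The output differs from $L^{(1)}$ only at $\hat s$. On the same event, $\hat s$ is therefore the perturbed node, unless a perturbation of another node reproduces $L^{(2)}$ within $\epsilon$.

Let $d_r^*(\epsilon)$ be the least $d$ for which some estimator reaches accuracy $\epsilon$ with probability at least $3/4$ on every instance of (A1)–(A3).

**Theorem 5.2.** *For $n\ge33$ and $0<\epsilon\le1/30$,*
$$d_1^*(\epsilon)\ge c\min\left\{\frac{\log(2+n\epsilon^2)}{\epsilon^4},\frac n{\epsilon^2}\right\},\qquad \frac{cn}{\epsilon^2}\le d_r^*(\epsilon)\le\frac{Cn}{\epsilon^2}\quad(2\le r\le n).$$
*The lower bounds hold even when the perturbed nodes are revealed.*

For $\kappa\le n^{O(1)}$, the two theorems show that $d_1^*(\epsilon)$ equals $\min\{\epsilon^{-4},n\epsilon^{-2}\}$ up to powers of $\log n$.

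The Laplacian structure is essential. The matrices (B.5) used for two Laplacian nodes differ from the identity in only one row and column. They therefore also show that one perturbed node in a general GGM needs order $n/\epsilon^2$ signals.

**Proposition 5.3.** *There is an instance with one known perturbed node such that, for every $d$, the maximum likelihood estimator of the weights at that node satisfies*
$$\operatorname{dist}(\widehat L_{\rm ML},L^{(2)})\ge\tfrac12\log(n/d)-C$$
*with probability at least $1-C/\sqrt n$.*

**Corollary 5.4.**

*(a) Suppose the views differ at a known set $S$ of $r<n$ nodes, with complement $T$. The principal block $L^{(2)}_{TT}$ can be learned within $\epsilon$, with probability at least $1-\delta$, from $r-1$ signals more than (5.1).*

*(b) In Theorem 5.1, knowledge of $L^{(1)}$ can be replaced by $\mathrm{poly}(\kappa,1/\epsilon,1/\delta)$ independent signals from the first view. The bound (5.1) for the second view changes only by a constant.*

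The block in (a) records the total weight from each node into $S$. What makes $r\ge2$ hard is how this weight is divided among the perturbed nodes. The lower bound varies only that division.

## 6 Conclusions

For spectral accuracy, a known first view reduces the cost of the second from linear to polylogarithmic when one node is perturbed. With two perturbed nodes it gives no worst-case reduction.

These results concern sample complexity. The constants and logarithmic powers are not optimized, and we do not claim that the estimator is practical. Apart from the simulation in Lemma A.1, whose running time we do not analyze, it uses only linear algebra and linear programming. We leave open whether the dependence on $\kappa$ can be removed and whether other graph filters behave similarly.

## References

- Anonymous (n.d.). Node-based multiple graph learning with theoretical guarantees. Manuscript.
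- R. B. Bapat (1989). Infinite divisibility of multivariate gamma distributions and M-matrices. *Sankhyā A* 51.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- X. Dong, D. Thanou, P. Frossard, P. Vandergheynst (2016). Learning Laplacian matrix in smooth graph signal representations. *IEEE Trans. Signal Process.* 64.
- I. Echave-Sustaeta Rodríguez, A. Abiad, F. Röttger (2026). Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models. arXiv:2606.16681.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.
- M. Keller, Y. Pinchover, F. Pogorzelski (2018). Optimal Hardy inequalities for Schrödinger operators on graphs. *Comm. Math. Phys.* 358.
- J. Kelner, F. Koehler, R. Meka, A. Moitra (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.
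- Y. Le Jan (2011). *Markov Paths, Loops and Fields*. Springer.
- M. Li, G. Miller, R. Peng (2013). Iterative row sampling. *FOCS*.
- S. Li, T. T. Cai, H. Li (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *JASA* 118.
- T. Lupu, C. Sabot, P. Tarrès (2019). Inverting the coupling of the signed Gaussian free field with a loop-soup. *Electron. J. Probab.* 24.
- V. Maz'ya, I. Verbitsky (2002). The Schrödinger operator on the energy space: boundedness and compactness criteria. *Acta Math.* 188.
- K. Mohan, P. London, M. Fazel, D. Witten, S.-I. Lee (2014). Node-based learning of multiple Gaussian graphical models. *JMLR* 15.
- E. Pavez (2022). Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS*.
- J. Soloff, A. Guntuboyina, M. Jordan (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
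- D. Spielman, S.-H. Teng (2011). Spectral sparsification of graphs. *SIAM J. Comput.* 40.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- J. Ying, J. V. de M. Cardoso, D. Palomar (2021). Minimax estimation of Laplacian constrained precision matrices. *AISTATS*.
- B. Zhao, C. Ma, M. Kolar (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

# Appendix

Throughout, $L_0$ is a Laplacian on $m<n$ nodes, possibly disconnected, with weights $\omega_{jk}\ge0$ and $\omega_{jj}=0$.

## A Update Steps for the Algorithm

### A.1 Raising the potential

**Lemma A.1.** *For each $t\ge0$ there is a Markov kernel, depending only on $L_0$ and $t$, that maps $\mathcal N(0,G_w)$ to $\mathcal N(0,G_{w+t\mathbf 1})$ for every $w\ge0$ with $K_w\succ0$.*

*Proof.* Let $D$ be the vector of diagonal entries of $K_w$. The nonnegative matrix $(\omega_{jk}/\sqrt{D_jD_k})$ has largest eigenvalue below 1, hence spectral radius below 1. Thus
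$$\log\det K_w=\sum_j\log D_j-\sum_{p\ge2}\frac1p\sum_{j_1,\dots,j_p}\frac{\omega_{j_1j_2}\cdots\omega_{j_pj_1}}{D_{j_1}\cdots D_{j_p}}.$$
Define a measure $\nu$ on $[0,\infty)^m\setminus\{0\}$, depending only on $L_0$, by
$$\int F\,d\nu=\frac12\sum_j\int_0^\infty F(\tau e_j)\frac{d\tau}\tau+\sum_{p\ge2}\frac1{2p}\sum_{j_1,\dots,j_p}\omega_{j_1j_2}\cdots\omega_{j_pj_1}\int_{(0,\infty)^p}F\Big(\sum_l\tau_le_{j_l}\Big)d\tau .$$
Let $\Pi_w$ be a Poisson process with intensity $\nu_w(d\xi)=e^{-\langle D,\xi\rangle}\nu(d\xi)$, and let $\Xi$ be the sum of its points. For $\theta\ge0$, Frullani's integral and the expansion above give
$$\mathbb Ee^{-\langle\theta,\Xi\rangle}=\exp\Big(-\int(1-e^{-\langle\theta,\xi\rangle})\,d\nu_w\Big)=\Big(\frac{\det K_w}{\det K_{w+\theta}}\Big)^{1/2}.$$
So $\Xi$ has the law of $y^2/2$ for $y\sim\mathcal N(0,G_w)$. This is Le Jan's isomorphism.

For every measurable $F\ge0$, the Laplace functional also gives
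$$\frac{\mathbb E\,e^{-\sum_{\xi\in\Pi_w}F(\xi)-\langle\theta,\Xi\rangle}}{\mathbb E\,e^{-\langle\theta,\Xi\rangle}}=\exp\Big(-\int(1-e^{-F})\,d\nu_{w+\theta}\Big).$$
Hence the law of $\Pi_{w+\theta}$ has a positive density with respect to that of $\Pi_w$, and this density is a function of $\Xi$. Comparing both $w$ and $\mathbf 1$ with $w+\mathbf 1$ shows that the conditional law of $\Pi_{\mathbf 1}$ given its sum is also that of $\Pi_w$. Likewise, given $y^2$, the signs of $y$ have probabilities proportional to $\exp(\sum_{j<k}\omega_{jk}y_jy_k)$, which does not involve $w$.

The kernel is as follows. Given $y$, draw the point process conditionally on its sum being $y^2/2$. Keep each point $\xi$ independently with probability $e^{-t\langle\mathbf 1,\xi\rangle}$. The remaining points have the law of $\Pi_{w+t\mathbf 1}$. Use their sum as the new value of $y^2/2$, and draw signs from the conditional law above. ∎

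### A.2 The step Refine$(a,t,\rho)$

The input satisfies $a\ge t\mathbf 1$. Take $N=\lceil C_1\ell^2\rho^{-2}\log(n\ell/\delta)\rceil$ fresh grounded signals, where $C_1$ is a large absolute constant. Apply Lemma A.1 to each, obtaining $\tilde y^{(1)},\dots,\tilde y^{(N)}$. For each node $i$, compute
$$\psi^{(i)}=\sqrt{G_ae_i},\qquad\mu^{(i)}=K_a\psi^{(i)},\qquad\sigma_i^2=\langle\mu^{(i)},\psi^{(i)}\rangle,\tag{A.1}$$
$$\hat h_i=1-\sigma_i^2+\frac1N\sum_{l=1}^N\langle\mu^{(i)},\tilde y^{(l)}\rangle^2.\tag{A.2}$$
Solve the linear program
$$\min_{h'}\|h'-\hat h\|_\infty\quad\text{subject to}\quad h'\ge\tfrac12\mathbf 1,\quad L_0h'+th'\le a,\tag{A.3}$$
and return $a'=(a-L_0h')/h'$.

The vector $\mathbf 1$ is feasible, and always $a'\ge t\mathbf 1$. The step is therefore well defined for incorrect candidates $s$ too, and every $\widehat L_s$ is connected.

### A.3 Selecting the node

For each pair of candidates, choose a vector $p\perp\mathbf 1$ attaining $\operatorname{dist}(\widehat L_s^\dagger,\widehat L_{s'}^\dagger)$. Let $\hat v_p$ be the mean of $\langle p,x\rangle^2$ over $\lceil C_1\epsilon^{-2}\log(n/\delta)\rceil$ fresh signals. With $p$ ranging over the chosen vectors, set
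$$\hat s\in\arg\min_s\max_p\left|\log\big(p^\top\widehat L_s^\dagger p/\hat v_p\big)\right|.\tag{A.4}$$

## B Proofs for the Theoretical Analysis

### B.1 Some identities

Define $\Gamma(f,g)_j=\sum_k\omega_{jk}(f_j-f_k)(g_j-g_k)$ and $\Gamma(f)=\Gamma(f,f)\ge0$. Expanding gives, for every potential $b$,
$$K_b(fg)=fK_bg+gL_0f-\Gamma(f,g),\qquad 2fK_bf=K_b(f^2)+\Gamma(f)+bf^2.\tag{B.1}$$
For any symmetric $A$, the ground state identity reads
$$(zf)^\top A(zf)=\sum_{j<k}(-A_{jk})z_jz_k(f_j-f_k)^2+\sum_jz_j(Az)_jf_j^2.\tag{B.2}$$
In particular, $A\succeq0$ if its off-diagonal entries are nonpositive and $Az\ge0$ for some $z>0$.

We also use the tail bound $\mathbb P(|\chi_N^2/N-1|>x)\le2e^{-Nx^2/8}$ for $0<x<1$.

### B.2 Results on potentials

In Lemmas B.1–B.4, the potentials $a,b\ge0$ satisfy $K_a,K_b\succ0$. We write $h=G_ba=\mathbf 1+u$ and assume $\|u\|_\infty\le\rho$ with $0<\rho\le1/10$.

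**Lemma B.1.** $\operatorname{dist}(K_a,K_b)\le3\sqrt\rho$.

*Proof.* Let $\gamma=\sqrt\rho$ and
$$A_\pm=\gamma(K_a+K_b)\pm(K_b-K_a),\qquad z_\pm=\mathbf 1\pm\frac u{2\gamma}>0.$$
The off-diagonal entries of $A_\pm$ are those of $2\gamma L_0$. Since $L_0u=a-b-bu$ and $|u|\le\gamma^2\mathbf 1$,
$$A_\pm z_\pm=\gamma(a+b)+\frac{1\mp\gamma}{2\gamma}(b-a)u\ge0.$$
By (B.2), $A_\pm\succeq0$. Hence $\operatorname{dist}(K_a,K_b)\le\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. ∎

**Lemma B.2.** *The quantities in (A.1) satisfy $\sigma_i^2\le1+\frac14\log\big((G_a)_{ii}\|a\|_1\big)$.*

*Proof.* The vector $g=G_ae_i$ is positive on the component of $i$ and zero elsewhere. Restrict all sums to that component. By (3.1), $\sum_ja_jg_j=1$. Cauchy–Schwarz applied to $\int_y^x\tau^{-1/2}d\tau$ gives $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$. Since $L_0g=e_i-ag$,
$$\sigma_i^2-1=\sum_{j<k}\omega_{jk}(\sqrt{g_j}-\sqrt{g_k})^2\le\tfrac14\langle L_0g,\log g\rangle=\tfrac14\sum_ja_jg_j\log\frac{g_i}{g_j}.$$
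By Jensen's inequality, the last sum is at most $\log(g_i\|a\|_1)$. ∎

**Lemma B.3.** *For every $i$,*
$$\left|\mu^{(i)\top}G_b\,\mu^{(i)}-\sigma_i^2-u_i\right|\le13\rho^2\sigma_i^2.$$

*Proof.* Drop the index $i$ from $\psi,\mu,\sigma$. Since $K_a(\psi^2)=e_i$, (B.1) gives
$$2\psi\mu=e_i+\Gamma(\psi)+a\psi^2.\tag{B.3}$$
So $\mu\ge0$ on the component of $i$, and $\mu=0$ elsewhere.

Let $H=\operatorname{diag}(h)$ and $M=HK_bH$. By (B.2) and $K_bh=a$,
$$f^\top Mf=\sum_{j<k}\omega_{jk}h_jh_k(f_j-f_k)^2+\sum_ja_jh_jf_j^2.$$
Thus $M\succeq(1-\rho)^2K_a$. Moreover $M=K_a+E_1+E_2$, with symmetric matrices defined by
$$f^\top E_1f=\langle u,\Gamma(f)+af^2\rangle,\qquad f^\top E_2f=\sum_{j<k}\omega_{jk}u_ju_k(f_j-f_k)^2.$$
They satisfy $\pm E_1\preceq2\rho K_a$ and $\pm E_2\preceq\rho^2K_a$.

Put $R=h\mu-M\psi=u\mu-(E_1+E_2)\psi$. Using $G_b=HM^{-1}H$, completing the square and applying (B.3),
$$\begin{aligned}\mu^\top G_b\mu&=2\langle h\mu,\psi\rangle-\psi^\top M\psi+R^\top M^{-1}R\\&=\sigma^2+u_i-\psi^\top E_2\psi+R^\top M^{-1}R.\end{aligned}$$
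Both $G_a$ and $\mu$ are entrywise nonnegative, so $(u\mu)^\top G_a(u\mu)\le\rho^2\mu^\top G_a\mu=\rho^2\sigma^2$. Therefore $(R^\top G_aR)^{1/2}\le(3\rho+\rho^2)\sigma$, and
$$0\le R^\top M^{-1}R\le\frac{(3\rho+\rho^2)^2}{(1-\rho)^2}\sigma^2\le12\rho^2\sigma^2.$$
Finally, $|\psi^\top E_2\psi|\le\rho^2\sigma^2$. ∎

**Lemma B.4.** *Suppose $\|h'-h\|_\infty\le2\eta\le\rho$ and $a'=(a-L_0h')/h'\ge0$. Then $\operatorname{err}(a',b)\le30\sqrt{\rho\eta}$.*

*Proof.* Define the norm $[q]=\|G_b|q|\|_\infty$. By (3.1), $[b]=1$, $\|G_bq\|_\infty\le[q]$ and $[fq]\le\|f\|_\infty[q]$. We also have
$$[\Gamma(f)]\le2\|f\|_\infty[K_bf],\qquad[\Gamma(f,g)]\le\sqrt{[\Gamma(f)]\,[\Gamma(g)]}.\tag{B.4}$$
The first follows by applying $G_b$ to the second identity in (B.1) and dropping nonnegative terms. The second is Cauchy–Schwarz.

The entries of $h'$ lie in $[0.8,1.2]$. Let $z=h-h'$, so that $K_bz=a'h'-bh'$. We have $[bh']\le1.2$. Since $a'h'\ge0$ and $G_b(a'h')=z+G_b(bh')$, we have $[a'h']\le1.3$. Also $[a]=\|h\|_\infty\le1.1$. Using $L_0h'=a-a'h'$,
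$$[K_bz]\le2.5,\qquad[L_0h']\le2.4,\qquad[K_b(h'-\mathbf 1)]\le2.6.$$
By (B.4), $[\Gamma(z)]\le10\eta$ and $[\Gamma(h')]=[\Gamma(h'-\mathbf 1)]\le11\rho$.

Let $\varphi=1/h'$. Then $\|\varphi\|_\infty\le1.25$ and $\Gamma(\varphi)\le0.8^{-4}\,\Gamma(h')$, so $[\Gamma(\varphi)]\le27\rho$. The product rule applied to $L_0(\varphi h')=0$ gives
$$L_0\varphi=-\varphi^2L_0h'+\varphi\,\Gamma(\varphi,h').$$
Hence $[L_0\varphi]\le3.75+1.25\sqrt{297}\,\rho\le6$.

Finally, (B.1) gives
$$a'-b=\varphi K_bz=K_b(\varphi z)-zL_0\varphi+\Gamma(\varphi,z).$$
Applying $G_b$ yields
$$\operatorname{err}(a',b)=\|G_b(a'-b)\|_\infty\le2.5\eta+12\eta+\sqrt{270\rho\eta}\le30\sqrt{\rho\eta}.\qquad∎$$

**Lemma B.5.** *Suppose the grounded signals have law $\mathcal N(0,G_w)$ with $w\in[0,n]^m$. Let $t\ge\epsilon/(40n\kappa)$, $b=w+t\mathbf 1$, $a\ge t\mathbf 1$ and $\operatorname{err}(a,b)\le\rho\le\rho_0$. Then Refine$(a,t,\rho)$ returns $a'$ with $\operatorname{err}(a',b)\le\rho/2$, except with probability at most $2n\exp(-cN\rho^2/\ell^2)$.*

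*Proof.* We have $(G_a)_{ii}\le1/t$ and $\|a\|_1=\mathbf 1^\top K_bh=\langle b,h\rangle\le2n(n+t)$. Lemma B.2 and $\kappa\ge n^2$ give
$$\sigma_i^2\le1+\tfrac14\log(82n^3\kappa/\epsilon)\le2\ell.$$
Put $\eta=\rho/3600$ and $v_i=\mu^{(i)\top}G_b\mu^{(i)}$. By Lemma B.3,
$$|1-\sigma_i^2+v_i-h_i|\le26\ell\rho^2\le\eta/2,$$
and in particular $v_i\le3\ell$. By Lemma A.1, the average in (A.2) is distributed as $v_i\chi_N^2/N$. A union bound gives $\|\hat h-h\|_\infty\le\eta$ with the stated probability.

The true $h$ is feasible in (A.3), because $h\ge0.9\cdot\mathbf 1$ and $L_0h+th\le K_bh=a$. Hence $\|h'-h\|_\infty\le2\eta$. Lemma B.4 gives $\operatorname{err}(a',b)\le30\sqrt{\rho\eta}=\rho/2$. ∎

### B.3 Proof of Theorem 5.1

**The correct candidate.** We analyze lines 2–4 for the perturbed node $s$. We use only that $w\in[0,n]^m$ and $K_w\succeq I/(n\kappa)$.

Call a Refine step successful if it gives the conclusion of Lemma B.5. We claim that, as long as all steps succeed, the invariant
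$$a\ge t\mathbf 1,\qquad\operatorname{err}(a,w+t\mathbf 1)\le\rho$$
holds whenever a loop condition is tested. The first inequality is automatic.

By (3.1), $tG_{w+t\mathbf 1}\mathbf 1\le\mathbf 1$. The initial error is therefore $\|G_{w+t\mathbf 1}w\|_\infty\le n/t=\rho_0$. In line 3, a successful step reduces the error to $\rho_0/2$. For $t'=t/(1+\rho_0/4)$, the resolvent identity gives
$$\|(G_{w+t'\mathbf 1}-G_{w+t\mathbf 1})a\|_\infty=(t-t')\|G_{w+t'\mathbf 1}G_{w+t\mathbf 1}a\|_\infty\le\frac{\rho_0}4\Big(1+\frac{\rho_0}2\Big)\le\frac{\rho_0}2.$$
So line 3 preserves the invariant. Line 4 preserves it directly. Throughout, $t\ge\epsilon/(40n\kappa)$.

Line 3 makes $O(\ell^2)$ calls and line 4 makes $O(\ell)$. Each batch is fresh, so Lemma B.5 applies conditionally on the past. For $C_1$ large, all steps succeed with probability at least $1-\delta/2$. At the end, Lemma B.1 gives
$$\operatorname{dist}(K_a,K_w)\le\operatorname{dist}(K_a,K_{w+t\mathbf 1})+\log(1+tn\kappa)\le\frac{3\epsilon}{20}+\frac\epsilon{20}=\frac\epsilon5.$$

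**Selection.** Condition on the candidates. With probability at least $1-\delta/2$, each of the at most $n^2$ values $\hat v_p$ is within a factor $e^{\pm\epsilon/6}$ of $p^\top(L^{(2)})^\dagger p$. The score of $s$ in (A.4) is then at most $\epsilon/5+\epsilon/6$, and so is that of $\hat s$. The vector chosen for this pair gives $\operatorname{dist}(\widehat L_{\hat s},\widehat L_s)\le2(\epsilon/5+\epsilon/6)$. Thus $\operatorname{dist}(\widehat L,L^{(2)})\le14\epsilon/15$.

**Sample count.** Line 3 uses $O(\ell^2)$ batches of size $O(\ell^4\log(n\ell/\delta))$. The batch sizes in line 4 grow geometrically and sum to $O(\ell^2\epsilon^{-4}\log(n\ell/\delta))$. Adding the selection batch gives (5.1). ∎

### B.4 Proof of Theorem 5.2

**Upper bound.** With probability at least $1-\delta$, the sample covariance of $C(n+\log(1/\delta))/\epsilon^2$ grounded Gaussian signals is within $\epsilon/2$ of the true covariance in $\operatorname{dist}$ (Vershynin, 2012). Invert it and take the nearest grounded member of $\mathbb L_\kappa$.

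**A common reduction.** Put $\gamma=5\epsilon$. Suppose $M\ge4$ Laplacians are represented, in common linear coordinates on $\mathbb R^n/\mathbb R\mathbf 1$, by matrices $A_\theta$ such that, for $\theta\ne\theta'$,
$$\|A_\theta-I\|_2\le\tfrac12,\qquad\|A_\theta-A_{\theta'}\|_2\ge\gamma,\qquad\|A_\theta-A_{\theta'}\|_F^2\le12\gamma^2.$$
Their pairwise distances are at least $\log(1+2\gamma/3)>2\epsilon$. With $E=A_\theta-A_{\theta'}$, the symmetrized Kullback–Leibler divergence for one signal is
$$\tfrac12\operatorname{tr}(A_\theta^{-1}EA_{\theta'}^{-1}E)\le24\gamma^2.$$
An $\epsilon$-accurate estimate identifies $\theta$. By Fano's inequality, success probability $3/4$ requires $24d\gamma^2+\log2\ge\frac34\log M$, and so $d\ge c\epsilon^{-2}\log M$. In both families below, any fixed member serves as $L^{(1)}$.

We use the Gilbert–Varshamov bound: for $q\ge2$, there are at least $q^{J/6}$ words in $\{1,\dots,q\}^J$ with pairwise Hamming distance at least $J/4$. This follows from greedy packing and the Chernoff bound, since the Bernoulli divergence satisfies $\mathrm{KL}(3/4\,\|\,1/q)\ge\frac16\log q$.

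**Two nodes.** Let $m=n-2$, and let $\theta\in\{\pm1\}^m$ range over such a binary code. Join each of $m$ nodes $j$ to a node $s$ with weight $(1+\gamma\theta_j)/2$, and to a node $s'$ with weight $(1-\gamma\theta_j)/2$. Use the coordinates $\sqrt m(f_{s'}-f_s)/2$ and $\big(f_j-(f_s+f_{s'})/2\big)_j$. The Laplacian form has matrix
$$A_\theta=I+\frac\gamma{\sqrt m}\begin{pmatrix}0&\theta^\top\\\theta&0\end{pmatrix}.\tag{B.5}$$
Here $\|A_\theta-I\|_2=\gamma$. Differences have rank two and spectral norm in $[\gamma,2\gamma]$. The graph with $\theta=0$ has second eigenvalue 1, so all members lie in $\mathbb L_\kappa$. They differ at $\{s,s'\}$, and the reduction gives $d\ge cn/\epsilon^2$.

**One node.** Let $m=n-1$ and $L_0=P:=I-\mathbf 1\mathbf 1^\top/m$, the complete graph with weights $1/m$. Set
$$J=\min\{\lfloor m/2\rfloor,\lfloor1/(2\gamma^2)\rfloor\}\ge16,\qquad q=\lfloor m/J\rfloor\ge2,\qquad\alpha=\gamma\sqrt{2J}\le1.$$
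Choose $J$ disjoint blocks of $q$ nodes. A codeword $\theta$ selects one node in each block. Let $w_\theta$ spread mass $1-\alpha$ uniformly over the $Jq$ nodes and add $\alpha/J$ at each selected node. Then $w_\theta$ is a probability vector with entries at most $1/J$.

In the coordinates $(\mathbf 1^\top f/m,Pf)\in\mathbb R\oplus\mathbf 1^\perp$, the form of $K_{w_\theta}$ has matrix
$$A_\theta=I+\begin{pmatrix}0&(Pw_\theta)^\top\\Pw_\theta&P\operatorname{diag}(w_\theta)P\end{pmatrix}.$$
Thus $\|A_\theta-I\|_2\le J^{-1/2}+J^{-1}<1/2$. It follows that $K_{w_\theta}\succeq I/(2m)$, so by interlacing the Laplacians lie in $\mathbb L_\kappa$.

For $v=w_\theta-w_{\theta'}$, we have $Pv=v$ and $\gamma^2\le\|v\|_2^2\le4\gamma^2$. Therefore
$$\|A_\theta-A_{\theta'}\|_2\ge\|v\|_2\ge\gamma,\qquad\|A_\theta-A_{\theta'}\|_F^2\le3\|v\|_2^2\le12\gamma^2.$$
The reduction gives $d\ge c\epsilon^{-2}J\log q$. If $J=\lfloor m/2\rfloor$, this is at least $cn/\epsilon^2$. Otherwise $J\ge c/\epsilon^2$ and $q\ge\max\{2,n\epsilon^2\}$, which gives the other term. ∎

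### B.5 Proof of Proposition 5.3

Take $m=n-1$, $L_0=P$ and $w=\beta\mathbf 1$ with $\beta=m^{-1/2}$. Then
$$G_w=\frac{I+\beta\mathbf 1\mathbf 1^\top}{1+\beta},$$
so the $y_j$ have variance 1 and correlations at most $\beta$.

Let $Q_j$ be the empirical mean of $y_j^2$. The estimator $\hat w$ maximizes $\log\det K_a-\sum_ja_jQ_j$ over $a\ge0$. Its optimality conditions give
$$Q_j\ge(G_{\hat w})_{jj}\ge\frac1{(K_{\hat w})_{jj}}\ge\frac1{1+\hat w_j}\ge1-\hat w_j.$$
Hence $\hat w_j\ge Z_j:=(1-Q_j)_+$.

The centered variable $1-Q_j$ has second moment $2/d$ and fourth moment at most $60/d^2$. Hölder's inequality gives $\mathbb EZ_j=\frac12\mathbb E|1-Q_j|\ge c/\sqrt d$.

Gebelein's inequality states that square-integrable functions of two jointly Gaussian standard vectors with cross-covariance $\varrho I$ have correlation at most $|\varrho|$. So the average of the $Z_j$ has variance at most $(2/d)(1/m+\beta)\le4\beta/d$. By Chebyshev's inequality, $\sum_j\hat w_j\ge cm/\sqrt d$ with probability at least $1-C\beta$. On this event,
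$$\frac{\mathbf 1^\top K_{\hat w}\mathbf 1}{\mathbf 1^\top K_w\mathbf 1}=\frac{\sum_j\hat w_j}{\sqrt m}\ge c\sqrt{m/d}.\qquad∎$$

### B.6 Proof of Corollary 5.4

(a) Ground at some $s\in S$. We have $L^{(2)}_{TT}=L_0+\operatorname{diag}(w)$, where $L_0$ is the known Laplacian induced on $T$ and $w\in[0,r]^T$. This block is a principal submatrix of the grounded Laplacian, so it is at least $I/(n\kappa)$.

The data matrices satisfy $Y_T=BY_{S\setminus s}+Z$ for a fixed matrix $B$. Here $Z$ is independent of $Y_{S\setminus s}$ and has independent $\mathcal N(0,G_w)$ columns. Multiply $Y_T$ on the right by $d-r+1$ orthonormal vectors in the kernel of $Y_{S\setminus s}$, chosen using $Y_{S\setminus s}$ alone. This yields $d-r+1$ independent $\mathcal N(0,G_w)$ vectors, to which the first part of Section B.3 applies.

(b) Let $d$ be the bound (5.1) with $2\kappa$ in place of $\kappa$, and let $\zeta=c\epsilon\delta/(\kappa^2\sqrt{dn})$ with $c$ small. By the upper bound in Section B.4, polynomially many first-view signals give $\widetilde L^{(1)}\in\mathbb L_\kappa$ within $\zeta$ of $L^{(1)}$, with probability at least $1-\delta$. Condition on such an estimate. Its edge weights are accurate within $2\zeta n$.

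Let $\widetilde L^{(2)}$ have the true second-view weights at the perturbed node and the weights of $\widetilde L^{(1)}$ elsewhere. Then $\|\widetilde L^{(2)}-L^{(2)}\|_2\le2\zeta n^2$. Hence $\widetilde L^{(2)}\in\mathbb L_{2\kappa}$ and $\operatorname{dist}(\widetilde L^{(2)},L^{(2)})\le4\zeta\kappa^2\le\epsilon$.

The laws of $d$ signals under these two Laplacians have divergence at most $Cdn\zeta^2\kappa^4$. By Pinsker's inequality, their total variation distance is at most $\delta$. Theorem 5.1 applied to $(\widetilde L^{(1)},\widetilde L^{(2)})$ therefore gives error at most $2\epsilon$ on the actual data, with overall probability at least $1-3\delta$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎
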